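\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vcd}{VCD}
\renewcommand{\hat}[1]{\widehat{#1}}

\title{Simulated deviations do not identify the VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

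\maketitle

\begin{abstract}
  \citet{VLL} proposed measuring the Vapnik-Chervonenkis (VC) dimension of a
  class by training it on simulated data with half of the labels flipped.
  \citet{MSS} proved that the estimate concentrates, provided that the mean
  output follows a universal curve. We show that without this assumption the
  dimension is not identifiable, even from unlimited simulation. There are
  classes of dimensions $O(h)$ and at least $h^3$ whose outputs have exactly
  the same distribution at every sample size. For classes built from $N$
  equally likely cells, any fixed number of moments, known exactly at all
  sample sizes, can fail to separate dimension $h$ from $\sqrt{hN}$, and this
  order is sharp. On any finite grid of sample sizes, some class of dimension
  one has the same output distributions as a class for which uniform
  convergence fails.
\end{abstract}

\section{Introduction}
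\label{sec:introduction}

A generalization bound can be used only if its complexity term can be
evaluated. In binary classification, a learner sees independent pairs
$(Y_1,X_1),\ldots,(Y_n,X_n)$ with law $\mu$ on $\{0,1\}\times\mathcal{X}$,
where $\mathcal{X}$ is a Euclidean space, and selects a classifier from a class
$\F$. The risk and empirical risk of $f\in\F$ are
\[
  R(f)=\P_\mu(Y\neq f(X)),\qquad
  \hat R_n(f)=\frac1n\sum_{i=1}^n I(Y_i\neq f(X_i)).
\]
One integer controls the largest gap between them for all $\mu$ at once.

\begin{definition}[VC dimension]
  A finite set $A\subset\mathcal{X}$ is \emph{shattered} by $\F$ if every map
  $A\to\{0,1\}$ extends to a member of $\F$. We write $\vcd(\F)$ for the
  supremum of the sizes of shattered sets.
\end{definition}

This integer is rarely known, and \citet{VLL} suggested measuring it. One run
of their experiment draws two samples $W,W'$ of size $n$ from a simulation
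distribution $\nu$ and outputs
\begin{equation}
  \label{eq:output}
  \hat\xi_\F(n)=\Bigl|\max_{f\in\F}\bigl(\hat R_n(f,W')-\hat R_n(f,W)\bigr)\Bigr|.
\end{equation}
After $m$ runs at each of the design points $n_1,\ldots,n_k$, a fixed family of
curves $\Phi_h(n)$ is fitted to the average outputs. \citet{MSS} proved that
the fitted $\hat h$ misses $h^*=\vcd(\F)$ by more than $\delta$ with
probability exponentially small in $mk\delta^2$, and they deduced a risk bound
in terms of $\hat h$. Their analysis takes as given that
$\E\hat\xi_\F(n)=\Phi_{h^*}(n)$. One might hope to remove this assumption with
a better curve, a better design, or an estimator that uses more than averages.
We prove limits on all such improvements.

A class can of course hide shattered sets in a region that $\nu$ never visits.
The next definition excludes this trivial obstacle. Throughout, $\mu$ and $\nu$
are arbitrary fixed distributions under which $X$ has no atoms, and $C$ denotes
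an absolute constant.

\begin{definition}
  Partition $\mathcal{X}$ into $N$ cells so that, under $\nu$, the cell of $X$
  is uniform and independent of $Y$. An \emph{$N$-cell class} is a nonempty
  class of classifiers that are constant on each cell. Two classes $\F,\G$ are
  \emph{twins} if $\hat\xi_\F(n)$ and $\hat\xi_\G(n)$ have the same
  distribution for every $n\geq1$.
\end{definition}

A large sample meets every cell, so an $N$-cell class attains its full VC
dimension on the simulated inputs. Our first result is that the outputs may
nevertheless fail to reveal it.

\begin{theorem}
  \label{thm:twins}
  For every integer $h\geq2$ there are an $N$ and twin $N$-cell classes $\F,\G$
  with
  \[
    \vcd(\F)\leq Ch,\qquad \vcd(\G)\geq h^3.
  \]
\end{theorem}

Any estimator computed from the outputs has the same distribution for twins.
This holds for any number of runs and any design, including adaptive ones. So
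no such estimator is consistent, even up to a constant factor.

The estimator of \citet{VLL} converges to a function of the mean outputs. Our
second result finds the exact order of the worst ambiguity left by the means,
or by any fixed number of moments.

\begin{theorem}
  \label{thm:moments}
  \textup{(a)} For every $\beta\in(0,1)$ and integer $s\geq1$, there are
  arbitrarily large $N$ and $N$-cell classes with $\vcd(\F)\leq\beta^2N$ and
  $\vcd(\G)\geq\beta N$ such that
  \[
    \E\bigl[\hat\xi_\F(n)^j\bigr]=\E\bigl[\hat\xi_\G(n)^j\bigr]
    \qquad\text{for all $n\geq1$ and $1\leq j\leq s$.}
  \]
  \textup{(b)} Suppose that $\nu(Y=1)=1/2$. Let $\F,\G$ be $N$-cell classes
  with $N\geq2$ and $h=\vcd(\F)\geq1$. If $\E\hat\xi_\F(N)=\E\hat\xi_\G(N)$,
  then $\vcd(\G)\leq C\sqrt{hN}$. If $\F$ and $\G$ are twins, then
  $\vcd(\G)\leq h\log_2(eN/h)$.
\end{theorem}

In the worst case, then, exact knowledge of $s$ moments at all design points is
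worth no more than the mean at the single point $n=N$.

Our third result concerns risk bounds based on a finite design, which is the
setting of \citet{MSS}.

\begin{theorem}
  \label{thm:grid}
  For every integer $s\geq1$ there are $\epsilon>0$ and classes with
  $\vcd(\F)=1$ and $\vcd(\G)=\infty$ such that $\hat\xi_\F(n)$ and
  $\hat\xi_\G(n)$ have the same distribution for all $n\leq s$, while
  \[
    \liminf_{n\to\infty}\,\sup_{g\in\G}|R(g)-\hat R_n(g)|\geq\epsilon
    \qquad\text{almost surely.}
  \]
\end{theorem}

Suppose that a rule turns outputs at design points at most $s$ into a bound
$\hat\rho_n$ on the uniform deviation, and that for every class the bound fails
with probability at most $\varphi$. Validity for $\G$ forces
$\limsup_n\P(\hat\rho_n<\epsilon/2)\leq\varphi$, and the same then holds for
$\F$. Thus the bound does not tend to zero for a class of dimension one,
however fast the number of runs grows with $n$, and even when $\nu=\mu$.

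Earlier negative results on finding the VC dimension
\citep{MR,Manurangsi} concern the time needed when the class is given
explicitly. We know of no earlier proof that the experiment~\eqref{eq:output}
fails to identify the dimension, apart from the null-set obstacle above. The
closest exact coincidences come from matroid theory. Different matroids can
share the invariant of \citet{Derksen} (see \citet{Bonin}), which determines
the law of the maximum basis weight under exchangeable weights. Our proofs
borrow $\varepsilon$-nets \citep{HW}, the algebraic proof of Sauer's lemma
\citep{Gurvits,Smolensky,MoranRashtchian}, Prouhet's device of matching one
more order by concatenating rearranged copies (see \citep{AS}), and the dual
polynomial of \citet{Spalek}, read as a pair of locally indistinguishable
distributions as in \citet{BIVW}.

Section~\ref{sec:estimation} rewrites the experiment as a linear optimization
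problem and gives a small pair of twins. Section~\ref{sec:proofs} proves the
three theorems, and Section~\ref{sec:discussion} describes their scope.
Table~\ref{tab:notation} lists recurring notation.

\begin{table}[t]
  \centering
  \caption{Recurring notation}
  \label{tab:notation}
  \begin{tabular}{|cl|}
    \hline\hline
    Notation & Meaning\\
    \hline
    $\hat\xi_\F(n)$ & output of one run at design point $n$\\
    $w$ & vector of signed label counts in the cells\\
    $Z_\F(w)$ & $\max_{f\in\F}\ip{w}{f}$\\
    $\zero,\one$ & the constant binary vectors\\
    $\lambda$ & uniform probability measure on a binary cube\\
    $K$ & a core, shared by the two classes being compared\\
    \hline\hline
  \end{tabular}
\end{table}

\section{Estimation}
\label{sec:estimation}

Algorithm~\ref{alg:run} computes~\eqref{eq:output} by one empirical risk
minimization.

\begin{algorithm}[ht]
  \caption{One run at design point $n$ \citep{VLL}}
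  \label{alg:run}
  \begin{algorithmic}[1]
    \STATE Draw independent samples $W,W'$ of size $n$ from $\nu$.
    \STATE Pool $W$ with a copy of $W'$ in which every label is reversed.
    \STATE Find $\hat f\in\F$ with the fewest errors on the pooled sample.
    \STATE Output $|\hat R_n(\hat f,W')-\hat R_n(\hat f,W)|$.
  \end{algorithmic}
\end{algorithm}

By Lyapunov's convexity theorem, any measurable set can be bisected
simultaneously for finitely many finite atomless measures. Apply this
repeatedly to $\mu(\{y\}\times\cdot)$ and $\nu(\{y\}\times\cdot)$, $y=0,1$. The
successive bisections give the binary digits of a map
$\omega:\mathcal{X}\to[0,1]$ such that $\omega(X)$ is uniform and independent
of $Y$ under both $\mu$ and $\nu$. Preimages of $N$ equal intervals serve as
cells, and we identify $N$-cell classes with subsets of $\{0,1\}^N$.

Let $a$ be the number of labels equal to 1 in the pooled sample. Let $w_i$ be
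the number of pooled points in cell $i$ labeled 1, minus the number labeled 0.
A classifier $f$ makes $a-\ip wf$ errors on the pooled sample. This count also
equals $n+n\hat R_n(f,W)-n\hat R_n(f,W')$, so
\begin{equation}
  \label{eq:Z}
  \hat\xi_\F(n)=\frac{|n-a+Z_\F(w)|}{n},\qquad Z_\F(w)=\max_{f\in\F}\ip wf.
\end{equation}
Given the labels, the cells of the points are independent and uniform, so $w$
is exchangeable. Hence $\F$ and $\G$ are twins if $Z_\F(w)$ and $Z_\G(w)$ have
the same law for every exchangeable $w$.

\begin{proposition}
  \label{prop:five}
  There are twin $5$-cell classes of VC dimensions $3$ and $4$.
\end{proposition}
\begin{proof}
  A word with one $*$ denotes two adjacent vertices of $\{0,1\}^5$, which we
  call a hole. Form each class by deleting five holes from the cube:
  \[
    \begin{array}{llllll}
      \F: & {*}0110, & 0{*}011, & 10{*}01, & 110{*}0, & 0110{*};\\
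      \G: & {*}0011, & {*}0101, & {*}0110, & {*}1001, & {*}1010.
    \end{array}
  \]
  In each row, distinct holes are at Hamming distance at least two. The four
  coordinates other than $i$ are therefore shattered exactly when no hole has
  its $*$ in position $i$. So $\vcd(\G)=4$ and $\vcd(\F)\leq3$, with equality
  by Sauer's lemma because $|\F|=22>16$.

  The set $H=\{v:\ip wv>t\}$ is connected in the cube, since moving one
  coordinate at a time toward $(I(w_i>0))_i$ never lowers $\ip wv$. Thus $H$
  misses one of our classes exactly when it is empty or lies in a single hole
  of that class. All ten holes are coordinate permutations of ${*}0011$. For
  exchangeable $w$, both classes therefore have
  $\P(Z\leq t)=\P(H=\emptyset)+5\,\P(\emptyset\neq H\subseteq{*}0011)$.
\end{proof}

\section{Proof of results}
\label{sec:proofs}

Proposition~\ref{prop:five} works because each weight vector sees at most one
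hole. For larger gaps we attach many sets of classifiers to a core of small
dimension. The core is chosen so that, for every $w$, only a bounded number of
the attached sets can improve on it. It then suffices to find two arrangements
of attached sets that look alike whenever only that many are inspected.

We begin with two standard facts. A \emph{halfspace} of $\{0,1\}^q$ is a set
$\{v:\ip wv>t\}$; non-strict inequalities define the same sets. Halfspaces have
VC dimension at most $q+1$, so for $q\geq3$ Sauer's lemma bounds their number
by $(2^q+1)^{q+1}\leq2^{2q^2}$.

\begin{lemma}
  \label{lem:net}
  For $q\geq3$ and $0<\eta<1$, some set of at most $\lceil2q^2/\eta\rceil$
  points meets every halfspace $H\subseteq\{0,1\}^q$ with $\lambda(H)\geq\eta$.
\end{lemma}
\begin{proof}
  That many independent uniform points fail with probability at most
  $2^{2q^2}e^{-2q^2}<1$.
\end{proof}

\begin{lemma}
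  \label{lem:perm}
  Let $z_1,\ldots,z_L$ be a list and $\tau_1,\ldots,\tau_e$ real functions,
  with $e\leq L$. The sum $\sum_\pi\prod_{i=1}^e\tau_i(z_{\pi(i)})$ over all
  permutations $\pi$ of $\{1,\ldots,L\}$ is determined by $L$ and the numbers
  $\sum_{b=1}^L\prod_{i\in B}\tau_i(z_b)$, $B\subseteq\{1,\ldots,e\}$.
\end{lemma}
\begin{proof}
  The sum is $(L-e)!$ times a sum over distinct indices. Expand
  $\prod_i\sum_b\tau_i(z_b)$ and sort the terms according to which indices
  coincide. This gives the sum over distinct indices, plus sums of the same
  kind with fewer functions, each a product of some of the $\tau_i$. Induct
  on $e$.
\end{proof}

We now build the core for Theorem~\ref{thm:twins}. Fix $h\geq2$ and put
$D=h^3$. The first ingredient is a small set of patterns, one of which
correlates with any given weight vector.

\begin{lemma}
  \label{lem:library}
  There is a set $U\subseteq\{0,1\}^D$ of size $2^{O(h)}$, containing the unit
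  vectors and their complements, such that for every $w\in\R^D$ some $u\in U$
  satisfies
  \begin{equation}
    \label{eq:library}
    \ip wu\geq\frac{\ip w\one}{2}+\frac{\|w\|_1}{2h}.
  \end{equation}
\end{lemma}
\begin{proof}
  Fix $w\neq0$ and let $H$ be the halfspace defined by~\eqref{eq:library}. Draw
  the coordinates of $u$ independently, with $u_i=I(w_i>0)$ with probability
  $1/2+1/h$. The variable $\ip w{2u-\one}/\|w\|_1$ is at most 1 and has mean
  $2/h$, so $\P(u\in H)\geq1/h$. The density of $u$ with respect to $\lambda$
  has second moment $(1+4/h^2)^D\leq e^{4h}$. By the Cauchy-Schwarz inequality,
  $\lambda(H)\geq h^{-2}e^{-4h}$. Apply Lemma~\ref{lem:net} and add the $2D$
  required vectors.
\end{proof}

Let $S$ be a finite tournament: for distinct $i,j\in S$, exactly one of
$i\to j$ and $j\to i$ holds. Give each vertex a block of $D$ cells, so that
$N=D|S|$, and write $w_i\in\R^D$ for the part of $w$ in block $i$. For $j\in S$
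and $v\in\{0,1\}^D$, define the classifier $c^j[v]$ by
\[
  c^j[v]=\begin{cases}
    v&\text{on block $j$},\\
    \one&\text{on block $i$ if $j\to i$},\\
    \zero&\text{on block $i$ if $i\to j$}.
  \end{cases}
\]
The \emph{core} $K$ consists of all classifiers obtained from some $c^j[\zero]$
or $c^j[\one]$ by overwriting at most $2h$ blocks other than $j$, all with the
same $u\in U$. Call $j$ a \emph{winner} for $w$ if
$\max_v\ip w{c^j[v]}>Z_K(w)$. The next bound does not depend on the tournament.

\begin{lemma}
  \label{lem:winners}
  Every $w\in\R^N$ has at most $r:=8h|U|\lceil\log_2D\rceil=2^{O(h)}$ winners.
\end{lemma}
\begin{proof}
  Put $a_i=\ip{w_i}\one$ and
  \[
    g_i=\max_v\ip{w_i}v-\max(a_i,0)=\tfrac12\bigl(\|w_i\|_1-|a_i|\bigr).
  \]
  Let $f^j$ be whichever of $c^j[\zero]$, $c^j[\one]$ has the larger inner
  product with $w$. If $j$ is a winner, then $\ip w{f^j}+g_j>Z_K(w)$. Hence
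  $g_j>0$, and every permitted overwriting of $f^j$ gains less than $g_j$.

  Let $i\neq j$ be winners. Block $i$ contributes at most $\max(a_i,0)$ to
  $\ip w{f^j}$. If $a_i\leq0$, then $g_i$ is the sum of the positive entries of
  $w_i$, so some unit vector contributes at least $g_i/D$. If $a_i>0$, then
  $-g_i$ is the sum of the negative entries, so the complement of some unit
  vector contributes at least $a_i+g_i/D$. In both cases overwriting block $i$
  gains at least $g_i/D$, whence $g_i<Dg_j$. The values $g_i$ of all winners
  therefore lie in $\lceil\log_2D\rceil$ intervals of the form $[g,2g)$.

  For each winner $i$, choose $u_i\in U$ satisfying~\eqref{eq:library} for
  $w_i$. Then
  \begin{equation}
    \label{eq:gain}
    \ip{w_i}{u_i}-\min(a_i,0)\geq g_i/h.
  \end{equation}
  Group the winners by the interval containing $g_i$, by $u_i$, and by whether
  $a_i\leq0$. There are at most $2|U|\lceil\log_2D\rceil$ groups. Suppose that
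  one has more than $4h$ members. Within it, some vertex has at least $2h$
  out-neighbors and some vertex has at least $2h$ in-neighbors. Let $j$ be the
  former if the group has $a_i\leq0$, and the latter otherwise. In each of $2h$
  corresponding blocks $i$, the contribution to $\ip w{f^j}$ is $\min(a_i,0)$.
  Overwrite these blocks with their common $u_i$. By~\eqref{eq:gain}, each
  gains at least $g_i/h>g_j/(2h)$. The total gain exceeds $g_j$, a
  contradiction.
\end{proof}

A \emph{decoration} $\V=(V_j)_{j\in S}$ assigns to each vertex a possibly empty
set $V_j\subseteq\{0,1\}^D$. It defines the class
\[
  \F(\V)=K\cup\{c^j[v]:j\in S,\ v\in V_j\}.
\]
A \emph{test of order $p$} is a product of at most $p$ functions of the form
$\V\mapsto I(V_j\cap H=\emptyset)$, where $H$ is a halfspace and vertices may
repeat. For fixed $w$ and $t$, the set $\{v:\ip w{c^j[v]}>t\}$ is a halfspace.
Only winners can exceed $Z_K(w)$, so Lemma~\ref{lem:winners} gives a test
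$\tau_{w,t}$ of order $r$ such that, for all $\V$,
\begin{equation}
  \label{eq:test}
  I\bigl(Z_{\F(\V)}(w)\leq t\bigr)=I\bigl(Z_K(w)\leq t\bigr)\,\tau_{w,t}(\V).
\end{equation}

Call a subset of $\{0,1\}^D$ \emph{small} if it has at most $2rD^2$ elements.
We first replace the full cube by small sets at a single vertex, using the
monomial reduction of \citep{Gurvits,Smolensky}.

\begin{lemma}
  \label{lem:lists}
  There are two lists of subsets of $\{0,1\}^D$, of equal length, such that the
  first contains only small sets, the second contains the full cube, and every
  union of at most $r$ halfspaces is disjoint from equally many entries of the
  two lists.
\end{lemma}
\begin{proof}
  Let $\mathcal{B}$ be the family of these unions. The empty set is a
  halfspace, so $|\mathcal{B}|\leq2^{2rD^2}$. For $B\in\mathcal{B}$, put
  $\chi_v(B)=I(v\notin B)$ and $\chi_V=\prod_{v\in V}\chi_v$. If $V$ is not
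  small, some $P\subseteq V$ is not of the form $V\cap B$, and so
  \[
    \prod_{v\in P}(1-\chi_v)\prod_{v\in V\setminus P}\chi_v=0
    \quad\text{on }\mathcal{B}.
  \]
  Expanding writes $\chi_V$ as an integer combination of functions $\chi_{V'}$
  with $V'\subsetneq V$. By induction, $\chi_{\{0,1\}^D}=\sum_Vc_V\chi_V$, where
  the $V$ are small and the $c_V$ are integers. Put $c_V$ copies of $V$ in the
  first list when $c_V>0$. Put the full cube in the second list, together with
  $-c_V$ copies of $V$ when $c_V<0$. Evaluation at $B=\emptyset$ shows that the
  lengths agree.
\end{proof}

Lemma~\ref{lem:lists} matches averages over two lists. To match two single
classes, we let symmetries of the tournament do the averaging. Given odd numbers
$L_1,\ldots,L_p$, the associated \emph{iterated cycle} is the following
tournament on the words in $\mathbb{Z}_{L_1}\times\cdots\times\mathbb{Z}_{L_p}$.
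If $j$ and $i$ first differ in position $e$, then $j\to i$ when
$i_e-j_e\in\{1,\ldots,(L_e-1)/2\}$ modulo $L_e$. For a group $\Gamma$ of
automorphisms and a test $\tau$, write
$\bar\tau(\V)=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}\tau(\gamma\V)$.

\begin{lemma}
  \label{lem:prouhet}
  There are an iterated cycle, a group $\Gamma$ of its automorphisms, and
  decorations $\V,\V'$ such that $\V$ uses only small sets, $\V'$ uses the full
  cube, and $\bar\tau(\V)=\bar\tau(\V')$ for every test $\tau$ of order $r$.
\end{lemma}
\begin{proof}
  For $p=0,\ldots,r$ we construct an iterated cycle, a group, and two lists of
  decorations of equal length with the following properties.
  \begin{enumerate}
  \item[(i)] All entries of the first list use only small sets, and some entry
    of the second uses the full cube.
  \item[(ii)] Every test of order $r$ has the same sum over the two lists.
  \item[(iii)] For every test $\tau$ of order $p$, the function $\bar\tau$ takes
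    a single value on all entries of both lists.
  \end{enumerate}
  At $p=r$, properties (i) and (iii) give the lemma. At $p=0$, use one vertex
  and Lemma~\ref{lem:lists}.

  Suppose that stage $p<r$ is complete. If necessary, append an entry of the
  first list to both lists, so that their length $L$ is odd. This preserves
  (i)--(iii). Prefix each word with a letter from $\mathbb{Z}_L$, obtaining $L$
  copies of the old tournament. The new group rotates the copies and applies a
  separate element of the old group within each. Each new list consists of the
  $L!$ ways to assign the entries of the corresponding old list bijectively to
  the copies. Property (i) persists.

  A test factors as $\tau=\prod_{b\in A}\tau_b$, where
  $A\subseteq\mathbb{Z}_L$ is the set of copies it involves. If $\tau$ has
  order $r$, then any product of some of the $\tau_b$, evaluated on one old
  decoration, is an old test of order $r$. So (ii) follows from the old (ii)
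  and Lemma~\ref{lem:perm}.

  Now let $\tau$ have order $p+1$, with $A\neq\emptyset$. On a new entry
  $(\V^b)_{b\in\mathbb{Z}_L}$, its group average is
  \[
    \frac1L\sum_{z\in\mathbb{Z}_L}\prod_{b\in A}\bar\tau_b(\V^{b+z}).
  \]
  If $|A|\geq2$, each $\tau_b$ has order $p$, and every factor is constant by
  the old (iii). If $A=\{b\}$, the expression is the average of $\bar\tau_b$
  over an entire old list. It does not depend on the assignment, and by the old
  (ii) it is the same for both lists. This proves (iii).
\end{proof}

The tournament is now very large, but its size does not affect our bound on the
dimension.

\begin{lemma}
  \label{lem:vc}
  If $\V$ decorates an iterated cycle with small sets, then
  $\vcd(\F(\V))\leq Ch$.
\end{lemma}
\begin{proof}
  Take $n\geq2h$ cells, and let $T$ be the set of at most $n$ vertices whose
  blocks contain them. We claim that $T_j=\{i\in T:j\to i\}$ takes at most
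  $4n^3$ values as $j$ varies.

  Consider the longest prefix that $j$ shares with a word in $T$, and let $T'$
  be the set of words in $T$ with that prefix. Any two possible sets $T'$ are
  nested or disjoint, so there are at most $2n$ of them. Toward a vertex of
  $T\setminus T'$, the word $j$ is oriented as every member of $T'$ is. Hence
  $T'$ determines $T_j\setminus T'$. The set $T_j\cap T'$ is empty, or is $T'$,
  or consists of the words whose letter lies in a given arc at the first
  position where the words of $T'$ differ. Arcs cut at most
  $n(n-1)+2\leq2n^2$ subsets from $n$ points on a circle, counting the empty
  and full sets. This proves the claim.

  The restriction to our cells of a core member built from vertex $j$ is
  determined by four things: $T_j$; which vertex of $T$, if any, equals $j$ and
  carries $\one$; the overwritten vertices in $T$; and $u$. A classifier
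  $c^j[v]$ with $j\notin T$ has the same restriction as $c^j[\zero]\in K$. The
  number of restrictions of $\F(\V)$ is therefore at most
  \[
    4n^3(n+1)\Bigl(\frac{en}{2h}\Bigr)^{2h}|U|+2rD^2n.
  \]
  At $n=Ch$ this is $2^{O(h\log C)}$, which is less than $2^n$ when $C$ is a
  large enough integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
  Take $\F=\F(\V)$ and $\G=\F(\V')$ from Lemma~\ref{lem:prouhet}. Then
  $\vcd(\F)\leq Ch$ by Lemma~\ref{lem:vc}, and $\G$ shatters a block of $h^3$
  cells. Each $\gamma\in\Gamma$ permutes the blocks, preserves $K$, and maps
  $\F(\V)$ onto $\F(\gamma\V)$. For exchangeable $w$, the law of
  $Z_{\F(\gamma\V)}(w)$ therefore does not depend on $\gamma$.
  Averaging~\eqref{eq:test} over $\Gamma$ gives
  \[
    \P(Z_\F(w)\leq t)=\E\bigl[I(Z_K(w)\leq t)\,\bar\tau_{w,t}(\V)\bigr].
  \]
  The same formula holds for $\G$ and $\V'$, and
  $\bar\tau_{w,t}(\V)=\bar\tau_{w,t}(\V')$ for all $w,t$. By~\eqref{eq:Z}, the
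  classes are twins.
\end{proof}

For Theorem~\ref{thm:moments} we need only polynomially many attached sets, and
a random core suffices. Define
\[
  \Lambda(\alpha)=\tfrac{1+\alpha}2\log_2(1+\alpha)+\tfrac{1-\alpha}2\log_2(1-\alpha)
  =\frac1{\ln2}\sum_{j\geq1}\frac{\alpha^{2j}}{2j(2j-1)}.
\]
The series shows that $\Lambda(\beta)<\beta^2$. We may therefore fix
$\beta<\beta'<\alpha<1$ and $\Lambda(\alpha)<\kappa<\kappa'<\beta^2$.

\begin{lemma}
  \label{lem:subcubes}
  For all large $q$, there are a set $K\subseteq\{0,1\}^q$ containing
  $\zero,\one$ with $\log_2|K|\leq\kappa'q+O(\log q)$, and subcubes
  $Q_1,\ldots,Q_{q^5}$ of dimension at least $\beta'q$, such that for every
  $w\in\R^q$ fewer than $q^2$ indices $i$ have $Z_{Q_i}(w)>Z_K(w)$.
\end{lemma}
\begin{proof}
  Call a halfspace $H$ light if $\lambda(H)<2^{-\kappa'q}$. By
  Lemma~\ref{lem:net}, we can choose $K$ of the stated size so that
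  $\{v:\ip wv>Z_K(w)\}$ is light for every $w$.

  Draw a subcube $Q$ by independently leaving each coordinate free with
  probability $\alpha$, and otherwise fixing it to a fair bit. It meets
  $H=\{v:\ip wv>t\}$ exactly when $H$ contains the point obtained by setting
  each free coordinate $i$ to $I(w_i>0)$. That point has independent
  coordinates, each equal to $I(w_i>0)$ with probability $(1+\alpha)/2$. The
  binary logarithm of its likelihood ratio against $\lambda$ is a sum of $q$
  independent bounded terms with mean $\Lambda(\alpha)<\kappa$. Split according
  to whether this ratio exceeds $2^{\kappa q}$. For light $H$, Hoeffding's
  inequality gives
  \[
    \P(Q\cap H\neq\emptyset)\leq2^{\kappa q}\lambda(H)+e^{-\Omega(q)}\leq e^{-cq},
  \]
  where $c>0$ depends on neither $H$ nor $q$.

  Take $q^5$ independent copies of $Q$. The probability that some light
  halfspace meets $q^2$ of them is at most $2^{2q^2}(q^5e^{-cq})^{q^2}$, which
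  tends to zero. By Hoeffding's inequality, so does the probability that some
  copy has dimension below $\beta'q$.
\end{proof}

We will attach each subcube with a random probability. The following is a
version of the construction of \citet{Spalek}.

\begin{lemma}
  \label{lem:dual}
  Let $d\geq1$ be an integer and $\eta\in(0,1/4)$ rational. There are random
  variables $\Theta,\Theta'\in[0,1]$, each taking finitely many rational values
  with rational probabilities, whose first $d$ moments agree and which satisfy
  $\P(\Theta\neq0)\leq4\eta$ and $\Theta'\geq\eta/d^2$.
\end{lemma}
\begin{proof}
  For polynomials $P$ of degree at most $d$, Lagrange interpolation gives
  \[
    P(\eta/d^2)=\sum_{j=0}^db_jP(j^2/d^2),\qquad
    b_j=\prod_{0\leq i\leq d,\ i\neq j}\frac{\eta-i^2}{j^2-i^2}.
  \]
  Here $b_0>0$, and for $j\geq1$,
  \[
    |b_j|\leq\frac\eta{j^2}\prod_{1\leq i\leq d,\ i\neq j}\frac{i^2}{|j^2-i^2|}
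    =\frac\eta{j^2}\cdot\frac{2(d!)^2}{(d-j)!(d+j)!}\leq\frac{2\eta}{j^2}.
  \]
  The measures $\sum_jb_j^+\delta_{j^2/d^2}$ and
  $\delta_{\eta/d^2}+\sum_jb_j^-\delta_{j^2/d^2}$ have the same moments of
  orders $0,\ldots,d$. Their common mass is at least one, and the first puts
  mass at most $4\eta$ away from zero. Normalize them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
  (a) Fix a rational $\eta>0$ with $\kappa'+4\eta<\beta^2$. Take $q$ large, and
  apply Lemma~\ref{lem:subcubes} and then Lemma~\ref{lem:dual} with $d=sq^2$.
  Given $\Theta$, form $J\subseteq\{1,\ldots,q^5\}$ by including each index
  independently with probability $\Theta$. Form $J'$ from $\Theta'$ in the same
  way. If $|A|\leq d$, then $J\cap A$ and $J'\cap A$ have the same law, because
  $\P(J\cap A=B)=\E[\Theta^{|B|}(1-\Theta)^{|A|-|B|}]$ for $B\subseteq A$. Also
  \[
    \P(J\neq\emptyset)\leq4\eta,\qquad \P(J'=\emptyset)\leq e^{-\eta q/s^2}.
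  \]
  All probabilities are rational, so there are lists $J_1,\ldots,J_L$ and
  $J'_1,\ldots,J'_L$ whose empirical distributions are exactly the laws of $J$
  and $J'$. Put $K(J)=K\cup\bigcup_{i\in J}Q_i$. On $N=Lq$ cells, define the
  Cartesian products
  \[
    \F=K(J_1)\times\cdots\times K(J_L),\qquad
    \G=K(J'_1)\times\cdots\times K(J'_L).
  \]
  VC dimension adds over such products. For large $q$, therefore,
  \[
    \vcd(\F)\leq L(\log_2|K|+4\eta q)\leq\beta^2N,\qquad
    \vcd(\G)\geq L(1-e^{-\eta q/s^2})\beta'q\geq\beta N.
  \]

  Condition on the labels, and split $w$ into blocks $w_1,\ldots,w_L$. By
  exchangeability,
  \[
    \E\bigl[Z_\F(w)^j\bigr]
    =\E\Bigl[\frac1{L!}\sum_\pi\Bigl(\sum_{b=1}^LZ_{K(J_{\pi(b)})}(w_b)\Bigr)^j\Bigr].
  \]
  Fix $w$ and $j\leq s$, and expand the power. Each term has the form
  $\prod_{i=1}^e\tau_i(J_{\pi(b_i)})$, with $e\leq s$ distinct blocks $b_i$,
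  where $\tau_i(J)$ is a power of $Z_{K(J)}(w_{b_i})$. By
  Lemma~\ref{lem:subcubes}, $\tau_i(J)$ depends only on the membership in $J$
  of fewer than $q^2$ fixed indices. Any product of some of the $\tau_i$ thus
  depends on at most $d$ indices, and has the same sum over both lists.
  Lemma~\ref{lem:perm} shows that $Z_\F(w)$ and $Z_\G(w)$ have the same first
  $s$ conditional moments. Both classes contain $\zero$ and $\one$, so
  $Z\geq\max(0,2a-2n)\geq a-n$. The absolute value in~\eqref{eq:Z} can be
  dropped, and (a) follows.

  (b) The pooled labels are now independent fair bits, so the law of $w$ is
  invariant under sign changes of its coordinates. Let $\G$ shatter a set $A$
  of $\vcd(\G)$ cells. Choose $g\in\G$ as a function of $(w_i)_{i\in A}$, with
  $g_i=I(w_i>0)$ on $A$. The other cells contribute zero to $\ip wg$ in
  expectation. At $n=N$, a given cell receives an odd number of points with
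  probability $\frac12(1-(1-2/N)^{2N})\geq2/5$, so
  $\E w_i^+=\frac12\E|w_i|\geq1/5$. Since $\E a=N$, equation~\eqref{eq:Z} gives
  $\E\hat\xi_\G(N)\geq\vcd(\G)/(5N)$. On the other hand, for a class of sets of
  VC dimension $h\geq1$, the expected largest deviation of empirical from true
  probabilities is $O(\sqrt{h/n})$ \citep[Theorem 8.3.23]{Vershynin}. Applied
  to the error sets of $\F$, this gives $\E\hat\xi_\F(N)=O(\sqrt{h/N})$ and
  proves the first claim.

  The output equals 1 exactly when the least number of pooled errors is $0$ or
  $2n$. Given the inputs, at most $|\F|+1$ of the $4^n$ labelings have this
  property. If the inputs meet every cell, exactly $|\F|$ do, because two
  distinct classifiers cannot both be wrong at every point. Hence
  $4^n\P(\hat\xi_\F(n)=1)\to|\F|$. The same holds for $\G$ unless $|\G|=1$, in
  which case there is nothing to prove. For twins, Sauer's lemma now gives
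  $2^{\vcd(\G)}\leq|\G|=|\F|\leq(eN/h)^h$.
\end{proof}

Theorem~\ref{thm:grid} needs no core, because a sample of bounded size already
inspects only boundedly many parts of the domain. The work lies in keeping the
dimension equal to one.

A \emph{piece} $\K$ is a nonempty family of Borel subsets of a bounded
interval. Scatter positive and negative points on the interval by independent
Poisson processes of intensities $x$ and $y$. Let $Z$ be the maximum, over sets
in $\K$, of the number of positive points in the set minus the number of
negative points. Put $F_t(\K)=\P(Z\leq t)$ for $t\in\mathbb{Z}$. We regard
$F_t$ as a power series in $x,y$, and \emph{discard all terms of total degree
above $2s$}. For $t\geq0$, the series $1-F_t$ is divisible by $x^{t+1}$, and so
is $\log F_t$. With formal basis vectors $e_0,e_1,\ldots$, the vector
\[
  \ell(\K)=\sum_{t\geq0}\bigl(\log F_t(\K)\bigr)e_t
\]
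therefore lies in a fixed real vector space of finite dimension.

Let $\mathcal{S}_\theta$ consist of the sets of at most one point in an interval
of length $\theta\geq0$, with $\mathcal{S}_0=\{\emptyset\}$. A \emph{tree} is a
piece obtained from these by finitely many uses of two operations.
\begin{itemize}
\item The piece $\K\sqcup\K'$ is the union of the two families, placed on
  adjacent disjoint intervals. It has $F_t(\K\sqcup\K')=F_t(\K)F_t(\K')$.
\item The piece $P_p\K$ adds one common new interval of length $p$ to every set
  in $\K$. It has
  \begin{equation}
    \label{eq:stem}
    F_t(P_p\K)=e^{-p(x+y)}\sum_{a,b\geq0}\frac{(px)^a(py)^b}{a!\,b!}F_{t-a+b}(\K).
  \end{equation}
\end{itemize}
No two points receive all three patterns $10,01,11$ from $\mathcal{S}_\theta$,
and both operations preserve this property. So trees have VC dimension at most
one. Let $\W$ be the real linear span of the vectors $\ell(\K)$ over all trees.

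\begin{lemma}
  \label{lem:span}
  Let $\mathcal{A}$ be the piece consisting of all finite subsets of a unit
  interval. Then $\ell(\mathcal{A})\in\W$.
\end{lemma}
\begin{proof}
  We repeatedly use the following fact. If a vector-valued polynomial takes
  values in a subspace at all nonnegative integer arguments, then its
  coefficients lie in that subspace.

  First, $xe_0\in\W$, because $\ell(\mathcal{S}_\theta)=-\theta xe_0$.
  By~\eqref{eq:stem}, for every tree $\K$ the coefficient of $p$ in
  $\ell(P_p\K)$ is
  \begin{equation}
    \label{eq:Psi}
    \Psi(\K)=\sum_{t\geq0}\Bigl(x\frac{F_{t-1}}{F_t}+y\frac{F_{t+1}}{F_t}-x-y\Bigr)e_t\in\W.
  \end{equation}

  Passing from $\K$ to $\K\sqcup\mathcal{S}_0$ sets $F_{-1}$ to zero and leaves
  $F_t$ unchanged for $t\geq0$. Subtracting the two instances
  of~\eqref{eq:Psi} gives $x\rho(\K)e_0\in\W$, where $\rho=F_{-1}/F_0$. Since
  $\rho$ multiplies under $\sqcup$, the span of its values on trees is closed
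  under products. The piece $\mathcal{S}_\theta$ has $F_t=0$ for $t<0$,
  $F_0=e^{-\theta x}$, and $F_t=1$ for $t>0$. So~\eqref{eq:stem} yields
  \[
    \rho(P_p\mathcal{S}_\theta)
    =\frac{pye^{-\theta x}+p^2y^2/2+O(p^3)}{e^{-\theta x}+py+O(p^2)}
    =py-\tfrac12p^2y^2e^{\theta x}+O(p^3).
  \]
  That span thus contains $y$ and every $x^iy^2$. Consequently
  \begin{equation}
    \label{eq:level0}
    xye_0\in\W,\qquad x^ay^be_0\in\W\quad(a\geq1,\ b\geq2).
  \end{equation}

  For trees containing $\emptyset$ we have $\Psi(\K)=\psi(\ell(\K))$, where
  \[
    \psi\Bigl(\sum_tu_te_t\Bigr)
    =\sum_{t\geq0}\bigl(I(t\geq1)\,xe^{u_{t-1}-u_t}+ye^{u_{t+1}-u_t}-x-y\bigr)e_t.
  \]
  Because of the truncation, $\psi$ is a polynomial map on $\W$. The vectors
  $\ell(\K)$ of such trees span $\W$, include zero, and are closed under
  addition. Hence $\psi(\W)\subseteq\W$. We extract three coefficients.

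  The coefficient of $\theta^i\phi$ in $\psi((\theta x+\phi xy)e_0)$ is
  \[
    \tfrac1{i!}\bigl(x^{i+2}ye_1-(-1)^ix^{i+1}y^2e_0\bigr).
  \]
  With~\eqref{eq:level0}, this gives $x^aye_1\in\W$ for $a\geq2$. Next, if
  $ge_0\in\W$, the coefficient of $\phi$ in $\psi(\phi ge_0)$ is
  $g(xe_1-ye_0)$. This gives $x^ay^be_1\in\W$ for $a,b\geq2$. We have proved
  the case $t=1$ of
  \begin{equation}
    \label{eq:levelt}
    x^ay^be_t\in\W\qquad(t\geq1,\ a\geq t+1,\ b\geq1).
  \end{equation}
  Assume~\eqref{eq:levelt} up to $t$, and take $g=x^ay^b$ with $a\geq t+1$ and
  $b\geq1$. The coefficient of $\phi$ in $\psi(\phi ge_t)$ is
  \[
    xge_{t+1}-(x+y)ge_t+yge_{t-1}.
  \]
  The last two terms are in $\W$, by induction and~\eqref{eq:level0}. So is the
  first, which proves~\eqref{eq:levelt} for all $t$.

  Finally, consider the tree $P_1\mathcal{S}_0$, whose only member is a unit
  interval. Its $Z$ is the number of positive points minus the number of
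  negative points. For $\mathcal{A}$, it is the number of positive points. Thus
  $\ell(P_1\mathcal{S}_0)-\ell(\mathcal{A})$ consists of the terms of
  $\ell(P_1\mathcal{S}_0)$ divisible by $y$. Those with $t\geq1$ lie in $\W$
  by~\eqref{eq:levelt}. At $t=0$,
  \[
    \log F_0(P_1\mathcal{S}_0)=-x-y+\log\bigl(1+y(1+x)+O(y^2)\bigr)=-x+xy+O(y^2),
  \]
  and every term is divisible by $x$. So~\eqref{eq:level0} covers the remaining
  terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
  We first show that every element of $\W$ is a difference
  $\ell(\K)-\ell(\K')$ for two trees. Stretching a tree by a factor $c>0$ gives
  a tree and substitutes $(cx,cy)$ in $\ell$. This traces a polynomial curve in
  $\W$ that vanishes at $c=0$, so the tangent vectors of these curves at
  positive $c$ span $\W$. Choose a basis among the tangent vectors, join the
  corresponding trees by $\sqcup$, and vary their stretch factors separately.
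  By the inverse function theorem, the resulting vectors $\ell$ cover an open
  subset of $\W$. The differences form an additive subgroup of $\W$ with
  nonempty interior, so they are all of $\W$.

  By Lemma~\ref{lem:span}, there are trees with
  $\ell(\K)=\ell(\mathcal{A}\sqcup\K')$. Adjoin $\emptyset$ to $\K$, which does
  not change $\ell$. Now both pieces have $F_t=0$ for $t<0$. Shrink both by a
  common factor $2\epsilon$ so that they fit in $[0,1]$, and regard them as
  families of subsets of $[0,1]$. Their series $F_t$ still agree through degree
  $2s$, for every $t$. The coefficient of $x^ay^b/(a!\,b!)$ in $e^{x+y}F_t$ is
  the probability that $Z\leq t$ for $a$ positive and $b$ negative independent
  uniform points. These probabilities therefore agree whenever $a+b\leq2s$.

  Let $\F$ and $\G$ consist of the indicators of the preimages under $\omega$
  of the sets in the two pieces. The error count behind~\eqref{eq:Z} applies to
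  these classes as well. Conditioning on the labels shows that their outputs
  have the same law for $n\leq s$. We have $\vcd(\F)\leq1$, and equality holds
  because $\F$ contains the zero function and its $Z$ is not identically zero.

  The second piece contains all finite subsets of an interval $B$ of length
  $2\epsilon$, so $\vcd(\G)=\infty$. Given a sample from $\mu$, let $g_0$ and
  $g_1$ correspond to the sets of values $\omega(X_i)\in B$ with $Y_i=0$ and
  $Y_i=1$ respectively. Both classifiers vanish $\mu$-almost everywhere, so they
  have the same risk. Almost surely, their empirical risks differ by the
  fraction of the values $\omega(X_i)$ lying in $B$, which tends to
  $2\epsilon$. One of the two deviations is at least half of this fraction.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that the concentration theorem of \citet{MSS} cannot be extended
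to arbitrary classes by changing the fitted curve or the estimator. Optimized
designs, such as those of \citet{Shao}, do not help either, since twins agree at
every design point. Nor does using finitely many simulation distributions with
atomless inputs, because $\omega$ can be chosen to serve all of them at once.

Our results concern the numerical outputs of Algorithm~\ref{alg:run}. An
experimenter who keeps the inputs and chooses the labels can test shattering
directly. Risk bounds that compute the maximal discrepancy on the actual sample,
as in \citet{BBL}, are also unaffected, since they neither estimate a dimension
nor extrapolate in $n$. Our classes are built for the purpose, and they do not
rule out good behavior on particular families such as linear classifiers. The
number of cells in Theorem~\ref{thm:twins} is enormous, and we have not
quantified $\epsilon$ in Theorem~\ref{thm:grid}.

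For finitely many moments, Theorem~\ref{thm:moments} is sharp up to a constant.
For twins, a gap remains between the cubic separation of
Theorem~\ref{thm:twins} and the upper bound $h\log_2(eN/h)$. We do not know
whether an $N$-cell twin of an $N$-cell class of dimension $h$ must have
dimension $O(h^3)$, or even dimension bounded by some function of $h$ alone.

\end{document}
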